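# Rare Out-of-Distribution Samples from a Wasserstein Testing Perspective: Optimality Ends at Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how rare Out-of-Distribution (OOD) samples can be before the Wasserstein test stops noticing them. We take a Gaussian in-distribution law on $\mathbb R^d$ and the quadratic distance. For $d\le4$, the test matches the oracle likelihood ratio test, up to logarithms, against every Gaussian location mixture. In particular, it attains the Ingster–Donoho–Jin detection boundary with no tuning. For every $d\ge5$ we compute its exact detection boundary, which is strictly worse. The proofs rest on a transport identity and on a new variance bound for the Gaussian matching cost.

## 1 Introduction

A batch of deployment data often contains only a few anomalous points. Caron, Hicks and Mavroudis [2024] model such a batch as a mixture with OOD prevalence $\delta$, propose a Wasserstein test, and try it on shifted Gaussian latent factors. Their theorems do not involve $\delta$. This leaves open how small a prevalence the test can detect, and whether another test could do better.

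The limits of sparse mixture detection were found by Ingster [1997] and Donoho and Jin [2004], and extended by Cai, Jeng and Jin [2011] and Cai and Wu [2014]. They are attained by statistics built for the purpose, such as higher criticism. Blanc, Canonne and Waingarten [2025] give an interval test that is near-optimal against every Poisson mixture. The Wasserstein test is consistent against fixed alternatives [Hallin, Mordant and Segers, 2021], but its slow convergence is regarded as a cause of low power [Chewi, Niles-Weed and Rigollet, 2024]. Its null fluctuations are known for Gaussian data on the line [del Barrio et al., 1999] and for uniform data on the torus [Feng and Mordant, 2026; Feng, 2026], where dimension four is critical. For Gaussian data in higher dimension, the sharp results we know concern the mean [Ledoux and Zhu, 2021; Caglioti et al., 2024].

In this work we determine the detection boundary of the quadratic Wasserstein test in every dimension. To our knowledge, neither its optimality for $d\le4$ nor its boundary for $d\ge5$ was known.

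## 2 Problem Framework

Fix $d\ge1$ and a level $\alpha\in(0,1)$. The In-Distribution (ID) law is $P=\mathcal N(0,I_d)$. A test batch consists of $m$ independent samples from $Q$. We consider *location mixtures* $Q=P*G$, where $G$ is any law with a finite second moment. The main example is

$$Q_{\beta,r}=(1-\delta)P+\delta\,\mathcal N(\theta,I_d),\qquad \delta=m^{-\beta},\quad |\theta|^2=2r\log m,$$

with $0<\beta<1$ and $r>0$.

**Problem 2.1 (Rare OOD Detection).** Given a level-$\alpha$ test and $r$, find the exponents $\beta$ for which its power against $Q_{\beta,r}$ tends to one.

**Remark 2.2 (Oracle Limits).** Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The power of any test, even one that knows $Q$, differs from its size by at most $\sqrt{m}\,h(P,Q)$. For $Q_{\beta,r}$, the total variation distance between the two laws of the batch tends to one if $\beta<\beta^*(r)$ and to zero if $\beta>\beta^*(r)$ [Ingster, 1997; Donoho and Jin, 2004], where

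$$\beta^*(r)=\begin{cases}\frac12+r,& r\le\frac14,\\ 1-(1-\sqrt r)_+^2,& r>\frac14.\end{cases}$$

## 3 The Wasserstein Test Against Mixtures

Write $W_q$ for the $q$-Wasserstein distance and $F(\mu)=W_2^2(P,\mu)$. Let $\hat Q_m$ be the empirical measure of the batch, and $\hat P_m$ that of independent $Z_1,\dots,Z_m\sim P$. Let $\lambda_m$ be the $(1-\alpha)$-quantile of $F(\hat P_m)$. The level-$\alpha$ test based on $m^{1/2}W_2(P,\hat Q_m)$ has power

$$\varrho_m(Q)=\Pr\big(F(\hat Q_m)>\lambda_m\big).$$

Throughout,

$$k=\max(4,d),\qquad b=\tfrac12+\tfrac2k .$$

Thus $b=1$ exactly when $d\le4$.

### 3.1 OOD Prevalence and Test Power

We begin with a guarantee that covers all location mixtures at once. Proofs are in the appendix.

**Theorem 3.1 (Uniform Consistency over Mixtures).**

1. There is $C=C(d,\alpha)$ such that $\varrho_m(Q)\to1$ uniformly over location mixtures with $m^b\,h^2(P,Q)\ge(\log m)^C$.
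2. If $Q_m=\mathcal N(\theta_m,I_d)$ and $m^b\,h^2(P,Q_m)\to0$, then $\varrho_m(Q_m)\to\alpha$.

By Remark 2.2, for $d\le4$ the test needs only a polylogarithmic factor more data than the oracle. This holds whatever the number, weights and directions of the OOD components. For $d\ge5$, its effective sample size in the worst case is $m^{1/2+2/d}$. The next result solves Problem 2.1.

**Theorem 3.2 (Exact Detection Boundary).** Set $\beta_d=\beta^*$ for $d\le4$. For $d\ge5$, set

$$\beta_d(r)=\max\left\{b\,\beta^*\!\left(\frac rb\right),\ \ \frac12+\min\left(\frac{2r}{d-2},\frac{d-2}{d^2}\right)\right\}.$$

Then $\varrho_m(Q_{\beta,r})\to1$ if $\beta<\beta_d(r)$, and $\varrho_m(Q_{\beta,r})\to\alpha$ if $\beta>\beta_d(r)$. For $d\ge5$, we have $\beta_d(r)<\beta^*(r)$ for every $r>0$.

Both theorems depend on the size of the null fluctuations.

**Theorem 3.3 (Null Fluctuations).** For every $d$ there is $C$ such that, for large $m$,

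$$\operatorname{Var}F(\hat P_m)\le(\log m)^C\,m^{-2b}.$$

If $d\ge5$, then also, for every $\varepsilon>0$,

$$\sup_x\Pr\big(|F(\hat P_m)-x|\le\varepsilon m^{-b}\big)\le C\varepsilon+o(1).$$

The exponent agrees with the one found on the torus by Feng and Mordant [2026] and Feng [2026]. For $d\ge3$, the Gaussian Poincaré inequality gives only the larger bound $Cm^{-1-2/d}$.

### 3.2 Sources of Power

*Q1: Why Is Slow Convergence Not an Obstacle?*

For $d\ge3$, the triangle inequality guarantees power only when $W_2(P,Q)\gg m^{-1/d}$. We replace it by an identity. By Caffarelli's contraction theorem, the optimal map from $P$ to a location mixture is $z\mapsto z+\nabla g(z)$ with $g$ *convex*. Generate the batch as $X_i=Z_i+\nabla g(Z_i)$, and let

$$D_g(y,z)=g(y)-g(z)-\nabla g(z)\cdot(y-z)\ge0 .$$

Expanding $|z+\nabla g(z)-y|^2$ gives

$$F(\hat Q_m)=\int|\nabla g|^2d\hat P_m+2\int g\,d(\hat P_m-P)+\min_{\pi}\int\big(|y-z|^2+2D_g(y,z)\big)\,d\pi, \tag{1}$$

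where $\pi$ ranges over couplings of $P$ and $\hat P_m$. The minimum is at least $F(\hat P_m)$. The signal $W_2^2(P,Q)=\int|\nabla g|^2dP$ is therefore added to the null cost, and it only has to exceed the null *fluctuations*.

*Q2: Why Does the Boundary Have a Second Term?*

The first term of $\beta_d$ compares $W_2^2(P,Q)$ with $m^{-b}$. The second comes from $D_g$. Outliers land where sample points are far apart, so they raise the discretization error. For $d\ge5$ this can reveal them even when $W_2^2(P,Q)$ is far below the noise.

## 4 Examples

### 4.1 Shifted Latent Factors

For $Q=\mathcal N(\theta,I_d)$ we have $W_2(P,Q)=|\theta|$. By Theorem 3.1, the smallest detectable shift is, up to logarithms, $m^{-1/2}$ for $d\le4$ and $m^{-1/4-1/d}$ for $d\ge5$.

Theorem 3.1 of Caron et al. [2024] asserts consistency whenever $m^{1/2}W_2(P,Q)\to\infty$. For the empirical-measure statistic, this fails when $d\ge5$, even for mean shifts. Their proof assumes that $m^{1/2}W_2(Q,\hat Q_m)$ is tight, which is not the case here.

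### 4.2 Rare Outliers with Eight Factors

For $d=8$, Theorem 3.2 reads

$$\beta_8(r)=\begin{cases}\frac12+\frac r3,& r\le\frac3{16},\\ \sqrt{3r}-r,&\frac3{16}\le r\le\frac34,\\ \frac34,& r\ge\frac34 .\end{cases}$$

So $m^{1/5}$ outliers go unnoticed for every fixed $r$, even when they lie far beyond all ID points.

On the other hand, $Q_{1/2,\,1/16}$ is detected. By (5) below, its squared distance from $P$ is $m^{-7/8+o(1)}$. A mean shift at the same distance is missed. Hence $W_2(P,Q)$ alone does not determine the power.

## 5 Conclusion

Against Gaussian location mixtures, the quadratic Wasserstein test matches the oracle up to logarithms if and only if $d\le4$. In higher dimension, Theorem 3.2 gives its loss exactly. We have not optimized the logarithms, and we do not treat an estimated ID law or transport exponents other than two.

## A Proofs of Theorems

Let $m$ be large and $R=\log m$. Constants depend on $d$ and $\alpha$, and in the proof of Theorem 3.2 also on $\beta$ and $r$. We write $A\lessapprox B$ for $A\le R^CB$, and $A\approx B$ when this holds in both directions. "Whp" means with probability tending to one.

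The density of $P$ is $\varphi_d$. The norm $\|\cdot\|_q$ is that of $L^q(P)$ for functions and of $L^q$ for random variables. Gaussian tails beyond radius $R-1$ contribute less than any power of $1/m$ to any moment.

Fix a smooth even probability density $\kappa$ supported in the unit ball, and put $\kappa_s=s^{-d}\kappa(\cdot/s)$. A convex $f$ satisfies $f\le f*\kappa_s$ and $2f*\kappa_{s/2}\le f+f*\kappa_s$. Hence

$$|f|\le|f*\kappa_s|+2|f*\kappa_{s/2}|. \tag{2}$$

Theorem 3.3 is proved last, independently of the other two. With Chebyshev's inequality it gives a constant $C_1$ such that

$$F(\hat P_m)+R^{C_1}m^{-b}>\lambda_m\quad\text{whp}. \tag{3}$$

### Theorem 3.1, restated

*Over location mixtures, the power tends to one when $m^bh^2\ge R^C$. For mean shifts, it tends to $\alpha$ when $m^bh^2\to0$.*

**Proof.** The likelihood ratio $\Lambda(x)=\int e^{x\cdot\theta-|\theta|^2/2}\,dG(\theta)$ is smooth and log-convex. By fact (F1) of Appendix B, the optimal map from $Q$ to $P$ is the 1-Lipschitz gradient of a convex function. The conjugate of that function is 1-strongly convex. So the optimal map from $P$ to $Q$ is $z+\nabla g(z)$ with $g$ convex. Put

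$$X_i=Z_i+\nabla g(Z_i),\qquad e=\min(|\nabla g|,16R),\qquad a=\|e\|_2^2 .$$

*Step 1: large $a$ gives power.* Let $\tilde g$ be the supremum of the affine minorants of $g$ with slope at most $16R$, or zero if there is none. It is convex and $16R$-Lipschitz, and $\nabla\tilde g=\nabla g$ wherever $|\nabla g|\le16R$. Thus $|\nabla\tilde g|\le e$ almost everywhere.

For almost every $z$ with $|z|\le R$, and all $y$,

$$|z+\nabla g(z)-y|^2\ge|z-y|^2+2\tilde g(z)-2\tilde g(y)+\tfrac12e(z)^2-C|y|^2\mathbf 1_{|y|>R}.$$

There are three cases to check.

- If $|\nabla g(z)|\le16R$, this is convexity of $\tilde g$.
- If $|y|>R$, the right side is negative for a suitable $C$.
- Otherwise, the left side exceeds $|z-y|^2$ by at least $\frac34(16R)^2$, while $2\tilde g(z)-2\tilde g(y)\le\frac14(16R)^2$.

Integrating against the optimal plan for $\hat Q_m$ gives, whp,

$$F(\hat Q_m)\ge F(\hat P_m)+\Big[\tfrac12\int e^2d\hat P_m+2\int\tilde g\,d(\hat P_m-P)\Big]-m^{-2}.$$

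The bracket has mean $a/2$. By the Gaussian Poincaré inequality, its variance is at most $CR^2a/m$. Since $b\le1$, Chebyshev's inequality and (3) give a constant $C_2$ such that

$$\varrho_m(Q)\to1\quad\text{uniformly over }a\ge R^{C_2}m^{-b}. \tag{4}$$

*Step 2: $h^2\lessapprox a+1/m$.* Let $Z\sim P$, $X=Z+\nabla g(Z)$, $s=1/R$ and $f=\Lambda-1$. For $|x|\le R$ define

$$u(x)=\varphi_d(x)^{-1}\,\mathbb E\Big[\min(|X-Z|,1)^2\big(\mathbf 1_{|Z-x|\le s}+\mathbf 1_{|X-x|\le s}\big)\Big].$$

Then $\int_{|x|\le R}u\,dP\le Ca$.

We have $f*\kappa_s(x)=\mathbb E[\phi(X)-\phi(Z)]$ with $\phi=\kappa_s(x-\cdot)/\varphi_d$. This function is supported in $B(x,s)$, and its supremum and Lipschitz constant are $\lessapprox1/\varphi_d(x)$. The same holds with $s/2$ in place of $s$. Since $f$ is convex, (2) and Cauchy–Schwarz give

$$f(x)^2\lessapprox u(x)\,\frac{(P+Q)(B(x,s))}{\varphi_d(x)}\lessapprox u(x)+u(x)^2 .$$

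The last step uses $Q(B(x,s))\le P(B(x,2s))+R^2u(x)\varphi_d(x)$.

Therefore $(\sqrt\Lambda-1)^2\le\min(f^2,|f|)\lessapprox u$ on $B(0,R)$. The complement contributes at most $(P+Q)(|x|>R)\le2P(|x|>R-1)+a$ to $h^2$. With (4), this proves part 1.

*Step 3: mean shifts.* For $d\le4$, part 2 follows from Remark 2.2. For $d\ge5$, the hypothesis means $|\theta_m|^2=o(m^{-b})$. By (1),

$$F(\hat Q_m)-F(\hat P_m)=|\theta_m|^2+\frac2m\sum_i\theta_m\cdot Z_i ,$$

which is $o(m^{-b})$ in probability. The second part of Theorem 3.3 gives $\varrho_m\to\alpha$. ∎

### Theorem 3.2, restated

*Against $Q_{\beta,r}$, the power tends to one if $\beta<\beta_d(r)$ and to $\alpha$ if $\beta>\beta_d(r)$. For $d\ge5$, $\beta_d<\beta^*$.*

**Proof.** By rotation, take $\theta$ along the first axis, with length $\vartheta=\sqrt{2rR}$. Define

$$\eta(t)=\beta+(t-\sqrt r)_+^2-t^2,\qquad \chi_1(t)=\frac{b-t^2}2,\qquad \chi_2(t)=\frac12-\Big(1-\frac2k\Big)t^2 .$$

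The function $\eta$ is nonincreasing, and $\chi_2-\chi_1=(\frac12-\frac2k)(\frac12-t^2)$.

*Step 1: a variational formula.* We claim that

$$\beta_d(r)-\beta=\max_{0\le t\le\sqrt b}\big[\max(\chi_1,\chi_2)(t)-\eta(t)\big].$$

The function $\beta+\chi_1-\eta$ peaks at $t=\min(2\sqrt r,\sqrt b)$, with value $b\beta^*(r/b)$. This settles $d\le4$, where $\chi_1=\chi_2$.

For $d\ge5$, the function $\beta+\chi_2-\eta$ matters only when $t^2\le\frac12$. It increases up to $t_0=\sqrt r\,d/(d-2)$, where it takes its maximum $\frac12+\frac{2r}{d-2}$. We have $t_0^2\le\frac12$ exactly when $\frac{2r}{d-2}\le\frac{d-2}{d^2}$. For $t_0^2\ge\frac12$, the constrained maximum is at $t^2=\frac12$, so it is dominated by $b\beta^*(r/b)$. As the latter is nondecreasing in $r$, the claim follows.

For $d\ge5$ and $t>0$, both $\chi_i(t)$ are below $(1-t^2)/2$. The point $t=0$ gives the value $\frac12<\beta^*(r)$. Comparing with the formula for $d\le4$ yields $\beta_d<\beta^*$.

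*Step 2: the transport map.* Here $g$ depends only on the first coordinate. Put $\xi=g'\in[0,\vartheta]$, which is nondecreasing, and $y=x+\xi(x)$. Let $\varphi,\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The map is determined by

$$\Phi(y)-\Phi(x)=\delta\,[\bar\Phi(y-\vartheta)-\bar\Phi(y)].$$

Let $J(x)=\delta\bar\Phi(x-\vartheta)/\varphi(x)$ and $0\le x\le R$. The left side lies between $c\varphi(x)\min(\xi,1/R)$ and $\varphi(x)\xi$. The right side is at most $\varphi(x)J(x)$.

Log-concavity of $\bar\Phi$ gives $\bar\Phi(x-1)\le0.9\,\bar\Phi(x+1-\vartheta)$ for $x\ge0$. So if $\xi(x)\le1/R$, the right side is at least

$$\delta\,[\bar\Phi(y-\vartheta)-\bar\Phi(x-1)]\ge c\varphi(x)J(x).$$

Hence $\xi\approx\min(1,J)$. With $x_t=t\sqrt{2R}$, we obtain, uniformly for $0\le t\le2$,

$$J(x_t)\approx m^{-\eta(t)},\qquad \xi(x_t)\approx m^{-\eta(t)_+}. \tag{5}$$

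Next, let $U$ equal $y$ with probability $1-\delta$ and $y-\vartheta$ with probability $\delta$. Then $\mathbb E\Phi(U)=\Phi(x)$ and $1+\xi'(x)=\varphi(x)/\mathbb E\varphi(U)$. Also

$$\varphi(x)-\mathbb E\varphi(U)=\mathbb E\int_U^x(x-v)\varphi(v)\,dv,$$

and the integral is nonnegative for both values of $U$. If $\xi(x)\le1/R$, keeping only $U=y-\vartheta$ and $v\le x-1$ gives $\xi'\ge cJ$. In the other direction, $1+\xi'\le e^{x\xi+\xi^2/2}/(1-\delta)$. Thus, wherever $\xi(x)\le1/R$,

$$\xi'(x)\ge cJ(x)\quad(0\le x\le R),\qquad \xi'(x)\le C(\delta+R\xi(x))\lessapprox J(x_+)\quad(x\le R). \tag{6}$$

*Step 3: detection through the distance.* Suppose $\eta(t)<\chi_1(t)$ for some $t\le\sqrt b$. By continuity we may take $t<\sqrt b$. Then

$$a=\|\xi\|_2^2\ge\bar\Phi(x_t)\,\xi(x_t)^2\approx m^{-t^2-2\eta(t)_+},$$

and $t^2+2\eta(t)_+<b$. So (4) applies.

*Step 4: detection through the discretization error.* In the remaining case with $\beta<\beta_d(r)$, we have $\eta\ge\chi_1$ on $[0,\sqrt b]$, and $\eta(t)<\chi_2(t)$ for some $t$. This forces $d\ge5$ and $t^2<\frac12$, and hence $\eta(t)\ge\chi_1(t)>(1-t^2)/d$.

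Use (5) on $[0,x_{\sqrt b}]$, monotonicity of $\xi$ to the left, and $\xi\le\vartheta$ to the right. This gives $\|\xi\|_2^2\lessapprox m^{-b}$. The second term of (1) therefore has standard deviation at most $2\|\xi\|_2/\sqrt m=o(m^{-b})$. The first term is nonnegative. It remains to bound the minimum in (1) from below.

By (5) and (6), $\xi'\ge\tau$ on $I=[x_t,x_t+3/R]$ for some $\tau\approx m^{-\eta(t)}$. Let $g_1$ vanish to the left of $I$ and satisfy $g_1''=\tau\mathbf 1_I$. Then $D_g\ge D_{g_1}$. Let $\pi_1$ attain the minimum in (1) with $g_1$ in place of $g$. The minimum for $g$ is at least

$$F(\hat P_m)+2\int D_{g_1}\,d\pi_1 .$$

By (1), the image of $\pi_1$ under $(y,z)\mapsto(y,z+\nabla g_1(z))$ is a quadratic optimal plan. Moreover,

$$\mathbb E\int|\nabla g_1|^d\,d\hat P_m\le\tau^dm^{-t^2}\lessapprox1/m .$$

Lemmas B.1 and B.3 and the triangle inequality give $\int|y-z|^d\,d\pi_1\lessapprox1/m$ whp.

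Let $\ell=m^{-(1-t^2)/d}$ and $\mathcal S=[x_t+1/R,\,x_t+2/R]\times[0,1]^{d-1}$, so that $P(\mathcal S)\approx m^{-t^2}$. For a large constant $N$, Markov's inequality gives, whp,

$$\pi_1\big(|y-z|>R^N\ell\big)\le P(\mathcal S)/4 .$$

Call $y\in\mathcal S$ *exceptional* if some sample point $z$ has $|y-z|\le R^N\ell$ and $|y_1-z_1|\le R^{-Nd}\ell$. A fixed $y$ is exceptional with probability at most $Cm\cdot m^{-t^2}\ell^dR^{-N}=CR^{-N}$. So whp the exceptional points have mass at most $P(\mathcal S)/4$.

This leaves $\pi_1$-mass at least $P(\mathcal S)/2$ on which $y_1,z_1\in I$ and $D_{g_1}=\frac\tau2(y_1-z_1)^2\gtrapprox\tau\ell^2$. Therefore, whp,

$$\int D_{g_1}\,d\pi_1\gtrapprox m^{-t^2}\tau\ell^2\approx m^{-b+\chi_2(t)-\eta(t)} .$$

By (3), the power tends to one.

*Step 5: no power beyond the boundary.* For $d\le4$, use Remark 2.2. Let $d\ge5$ and $\beta>\beta_d(r)$. Choose a small $\varepsilon>0$ such that $\eta\ge\max(\chi_1,\chi_2)+\varepsilon$ on $[0,t_1]$, where $t_1^2=b+\varepsilon$. Then $\eta>0$ there.

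By (5), $\xi\le1/R$ on $(-\infty,x_{t_1}]$ and $\|\xi\|_2^2\lessapprox m^{-b-\varepsilon}$. The first two terms of (1) are thus $o(m^{-b})$ in probability. The minimum lies between $F(\hat P_m)$ and $F(\hat P_m)+2\int D_g\,d\pi_0$, where $\pi_0$ is the quadratic optimal plan from $P$ to $\hat P_m$.

Put $w(x)=\mathbf 1_{x\le x_{t_1}}\sup_{v\le x}\xi'(v)$. By (5) and (6),

$$\|w\|_{d/(d-2)}\lessapprox\max_{0\le t\le t_1}m^{-\eta(t)-(1-2/d)t^2}\le m^{-1/2-\varepsilon}.$$

If $y_1,z_1\le x_{t_1}$, then $D_g\le|y-z|^2\,(w(y_1)+w(z_1))$. In all cases $D_g\le\vartheta|y-z|$.

The averaged plan $\mathbb E\pi_0$ has both marginals equal to $P$. Under it, $\|y-z\|_d\lessapprox m^{-1/d}$, by Lemmas B.1 and B.3. Hölder's inequality gives

$$\mathbb E\int D_g\,d\pi_0\lessapprox m^{-2/d}\,m^{-1/2-\varepsilon}+m^{-t_1^2}=2m^{-b-\varepsilon}.$$

So $F(\hat Q_m)-F(\hat P_m)=o(m^{-b})$ in probability. The second part of Theorem 3.3 gives $\varrho_m\to\alpha$. ∎

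### Theorem 3.3, restated

*We have $\operatorname{Var}F(\hat P_m)\lessapprox m^{-2b}$. For $d\ge5$, any interval of length $2\varepsilon m^{-b}$ has probability at most $C\varepsilon+o(1)$.*

**Proof.** *Upper bound.* As in Feng [2026], we apply the Efron–Stein inequality. We control the replacement cost through the potential.

Let $y+\nabla\psi(y)$ be the optimal map from $P$ to $\hat P_m$, with $\int\psi\,dP=0$. Each function $j_z(y)=\psi(y)+\frac12|y-z|^2$ is convex. With $M$ the maximal operator of (F3), we claim that

$$j_z(y)\ge-C\,(1+R|y-z|)\,M\psi(z)\qquad(|z|\le R,\ y\in\mathbb R^d). \tag{7}$$

For $|y-z|\le1/R$, apply (2) to $j_y$ at the point $y$, with $s=|y-z|/2$. This gives $|\psi(y)|\le CM\psi(z)+\frac12|y-z|^2$, and hence (7). For larger $|y-z|$, use convexity of $j_z$ along the ray from $z$, together with $|j_z(z)|\le M\psi(z)$.

Let $c_i=\min j_{Z_i}$. This minimum is attained throughout the cell sent to $Z_i$, so

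$$\tfrac12F(\hat P_m)=\frac1m\sum_ic_i,\qquad \frac1m\sum_ic_i^2=\big\|\psi+\tfrac12|\nabla\psi|^2\big\|_2^2 .$$

Replace $Z_1$ by an independent copy $Z_1'$, and call the new cost $F'$. Then $F'/2$ is the sum, over the new sample points $z$, of the integral of $j_z$ over the new cell of $z$. Each cell has mass $1/m$. Use $j_{Z_i}\ge c_i$ for $i\ge2$, and (7) for $Z_1'$. When $|Z_1'|\le R$, this gives

$$\big(F(\hat P_m)-F'\big)_+\lessapprox\frac{|c_1|+M\psi(Z_1')}{m}.$$

The event $|Z_1'|>R$ is negligible. By Efron–Stein, exchangeability, and Lemmas B.1, B.3 and B.4,

$$\operatorname{Var}F(\hat P_m)\le m\,\mathbb E\big(F(\hat P_m)-F'\big)_+^2\lessapprox\frac{\mathbb E\|\psi\|_2^2+\mathbb E\|\nabla\psi\|_4^4}{m}+m^{-2}\lessapprox m^{-1-4/k}=m^{-2b}.$$

*Anti-concentration.* We dilate the sample, in the spirit of Chatterjee [2019]. Let $S^2=\frac1m\sum_i|Z_i|^2$ and $U_i=Z_i/S$. Then $S$ is independent of $U=(U_i)$, has density at most $C\sqrt m$, and equals $\sqrt d+O(m^{-1/2})$ in probability.

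The cost of the dilated sample $(sU_i)$ is $d+s^2-2s\Gamma$, where $\Gamma$ depends only on $U$. In particular $F(\hat P_m)$ has no atoms, so the test has size exactly $\alpha$.

Since $\varphi_d$ is bounded, every measure on $m$ points has cost at least $cm^{-2/d}$. Taking $s=\sqrt d$ gives $\sqrt d-\Gamma\ge c'm^{-2/d}$. Hence the cost has derivative at least $c'm^{-2/d}$ on the interval $|s-\sqrt d|\le c'm^{-2/d}/2$. For $d\ge5$, $S$ lies in this interval whp. Conditioning on $U$ bounds the required probability by $C\sqrt m\cdot\varepsilon m^{-b}\cdot m^{2/d}+o(1)=C\varepsilon+o(1)$. ∎

## B Additional Information on Gaussian Transport

### B.1 Quoted Results

Let $L=\Delta-x\cdot\nabla$, let $1<q<\infty$, and let $q'$ be the conjugate exponent.

**(F1)** If $Q=e^{-V}dx$ with $V$ smooth and $\nabla^2V\preceq I$, the optimal map from $Q$ to $P$ is 1-Lipschitz [Caffarelli, 2000; in this form, Chewi and Pooladian, 2023].

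**(F2)** For $\int f\,dP=0$, we have $\|f\|_q\le C\|\nabla f\|_q$ and

$$\|f\|_{2,q}:=\|f\|_q+\|\nabla f\|_q+\|\nabla^2f\|_q\le C\|Lf\|_q .$$

The Riesz transform $\mathcal R=\nabla(-L)^{-1/2}$ is bounded on $L^q(P)$ [Meyer, 1984]. Hence so is the orthogonal projection $\mathcal R\mathcal R^*$ of vector fields onto gradients.

**(F3)** Fix a large constant $C_0$. For $|x|\le2R$, let $Mf(x)$ be the supremum of the Lebesgue averages of $|f|$ over $B(x,s)$ with $s\le C_0/R$. Set $Mf=0$ elsewhere. Since $\varphi_d$ varies by a bounded factor on these balls, the Hardy–Littlewood theorem gives $\|Mf\|_q\le C\|f\|_q$. For Sobolev $f$, and $x,y$ outside a null set with $|x|\le R$ and $|x-y|\le1/R$,

$$|f(y)-f(x)|\le C|x-y|\,\big(M|\nabla f|(x)+M|\nabla f|(y)\big),$$

$$|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le C|x-y|^2\big(M|\nabla^2f|(x)+M|\nabla^2f|(y)\big)$$

[Bojarski and Hajłasz, 1993].

**(F4)** $W_q(\nu,P)\le q\,\|\nabla L^{-1}(d\nu/dP-1)\|_q$ [Ledoux, 2017]. By (F2), this is at most $C\|d\nu/dP-1\|_q$.

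**(F5)** For $d\ge3$, the empirical measure of $N$ uniform points in $[0,1]^d$ has expected $W_d^d$-cost at most $C/N$ to the uniform law [Goldman and Trevisan, 2021].

### B.2 Estimates for the Optimal Map

Caglioti et al. [2024] give sharp rates for Gaussian matching costs. The following rough bound is enough here.

**Lemma B.1.** $\mathbb E\,W_k^k(P,\hat P_m)\lessapprox1/m$.

**Proof.** By projecting from $\mathbb R^4$, we may assume $d=k$. Take the grid cubes of side $1/R$ with mass at least $1/m$, and let $O$ be the complement of their union. There are $\lessapprox1$ such cubes. Also $c/m\le P(O)\lessapprox1/m$, where the lower bound holds because $O$ contains a neighbour of one of them.

Let $\nu=\sum_A\hat P_m(A)\,P(\cdot\mid A)$, summed over these cubes and $O$. On a cube, $P(\cdot\mid A)$ is the image of the uniform law under a $C$-Lipschitz map. By (F5), each cube contributes at most $C/m$ to $\mathbb EW_d^d(\hat P_m,\nu)$. The set $O$ contributes at most $C\int_O|x|^d\,dP\lessapprox1/m$. Finally, (F4) and the binomial moment bound give

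$$\mathbb EW_d^d(\nu,P)\le C\sum_AP(A)\,(mP(A))^{-d/2}\lessapprox1/m.\qquad∎$$

**Lemma B.2.** If the laws of $Y$ and $Y'$ are at most $CP$, then for every polynomial $f$,

$$\mathbb E\big|f(Y')-f(Y)-\nabla f(Y)\cdot(Y'-Y)\big|\lessapprox\|f\|_{2,q'}\,\big(\|Y'-Y\|_{2q}+1/m\big)^2 .$$

**Proof.** The event $E=\{|Y|>R\}\cup\{|Y'-Y|>1/R\}$ satisfies $\Pr(E)^{1/(2q)}\le R\|Y'-Y\|_{2q}+1/m$. On $E$, apply Hölder's inequality to the three terms separately. Off $E$, apply (F3) and then Hölder's inequality. ∎

The next lemma is a Calderón–Zygmund type estimate. Goldman, Koch and Trevisan [2026] obtain displacement moments for uniform bipartite matching through large-scale regularity. We use a direct argument.

**Lemma B.3.** Let $\mu$ be finitely supported, and let $y+\nabla\psi(y)$ be the quadratic optimal map from $P$ to $\mu$. Then $\|\nabla\psi\|_k\lessapprox W_k(P,\mu)+1/m$.

**Proof.** Put $\omega=W_k(P,\mu)+1/m$, $V=\|\nabla\psi\|_k<\infty$ and $q=k/2$. Normalize $\int\psi\,dP=0$. Let $Y\sim P$ and $X=Y+\nabla\psi(Y)$. Choose $Y'\sim P$ with $\|Y'-X\|_k\le\omega$.

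Let $\nabla u$ be the projection onto gradients of the field $\mathbb E[X-Y'\mid Y=\cdot\,]$, with $u$ centred. By (F2), $\|u\|_k+\|\nabla u\|_k\le C\omega$. Put $w=\psi-u$. For every centred polynomial $f$,

$$-\int w\,Lf\,dP=\mathbb E\,\nabla f(Y)\cdot(Y'-Y).$$

Since $\mathbb Ef(Y')=\mathbb Ef(Y)$, Lemma B.2, (F2) and duality give

$$\|w\|_q\lessapprox(V+\omega)^2 .$$

Convexity of $\psi+\frac12|\cdot|^2$ gives

$$\psi(Y')-\psi(Y)\ge\tfrac12|X-Y|^2-\tfrac12|X-Y'|^2 .$$

By (F3), $|u(Y')-u(Y)|\le|Y'-Y|\,\zeta_1+\zeta_2^2$, where

$$\zeta_1=C\big(M|\nabla u|(Y)+M|\nabla u|(Y')\big)+R\big(|u(Y)|+|u(Y')|\big),\qquad \zeta_2^2=\big(|u(Y)|+|u(Y')|\big)\mathbf 1_{|Y|>R}.$$

Both satisfy $\|\zeta_i\|_k\lessapprox\omega$. By Young's inequality, $\Theta=w(Y')-w(Y)$ obeys

$$\Theta\ge\tfrac14|X-Y|^2-\zeta^2\qquad\text{for some }\zeta\text{ with }\|\zeta\|_k\lessapprox\omega .$$

Let $\Psi(v)=v|v|^{q-1}$. Then $\Psi(w(Y'))-\Psi(w(Y))=\sigma\Theta$, with

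$$c|\Theta|^{q-1}\le\sigma\le C\big(|w(Y)|+|w(Y')|\big)^{q-1}.$$

Because $Y$ and $Y'$ have the same law, $\mathbb E\sigma\Theta=0$. Hence

$$c\,\mathbb E\Theta_+^q\le\mathbb E\sigma\Theta_+=\mathbb E\sigma\Theta_-\le C\|w\|_q^{q-1}\|\zeta\|_k^2\lessapprox(V+\omega)^{k-2}\omega^2 .$$

So $V^k\le C(\mathbb E\Theta_+^q+\|\zeta\|_k^k)\lessapprox(V+\omega)^{k-2}\omega^2$, which implies $V\lessapprox\omega$. ∎

The last lemma follows the linearization idea of Ambrosio, Stra and Trevisan [2019], with a smoothing radius adapted to the Gaussian density.

**Lemma B.4.** For $\mu=\hat P_m$ and $\int\psi\,dP=0$, we have $\mathbb E\|\psi\|_2^2\lessapprox m^{-4/k}$.

**Proof.** Let $s(x)=\big(R^2/(m\varphi_d(x))\big)^{1/d}$ and $\Omega=\{s\le1/R\}$. Then $\Omega\subset B(0,\sqrt{2R})$ and $P(\Omega^c)\lessapprox1/m$. Define a Markov kernel $K$ by letting $K(x,\cdot)$ be uniform on $B(x,s(x))$ for $x\in\Omega$, and equal to $P$ otherwise. Since $s^k\le s^d$ on $\Omega$,

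$$\iint|y-x|^k\,K(x,dy)\,dP(x)\lessapprox1/m. \tag{8}$$

For $x\in\Omega$, the density of $K(x,\cdot)$ relative to $P$ is at most $Cm/R^2$. For fixed $y$, the points $x\in\Omega$ with $y\in B(x,s(x))$ lie in a ball of mass at most $CR^2/m$. Hence $PK\le CP$.

Likewise $\hat P_mK\le CP$ on the event that $\hat P_m(B)\le2P(B)+R^2/m$ for all balls $B$. By the relative Vapnik–Chervonenkis inequality [Boucheron et al., 2005], this event fails with probability at most $m^Ce^{-R^2/4}$. Since $\|\psi\|_2^2\le F(\hat P_m)$, its failure is negligible.

Condition on a sample in this event. Let $Y\sim P$, $X=Y+\nabla\psi(Y)$, and draw $Y'$ from $K(X,\cdot)$. Given $Y$, the increment $Y'-X$ is centred when $X\in\Omega$. For a centred polynomial $f$ with $\|Lf\|_2\le1$, Lemma B.2 gives

$$\Big|\int\psi\,Lf\,dP\Big|=\big|\mathbb E\,\nabla f(Y)\cdot(X-Y)\big|\lessapprox\Big|\int f\,d(\hat P_mK-P)\Big|+\Big(\|Y'-Y\|_4+\frac1m\Big)^2+\Big(\int_{\Omega^c}(1+|x|^2)\,d\hat P_m\Big)^{1/2}.$$

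The last two terms have mean square $\lessapprox m^{-4/k}$, by (8) and Lemmas B.1 and B.3. Applying Lemma B.2 instead to $Y\sim P$ and $Y'\sim K(Y,\cdot)$ gives, in the same way, $|\int f\,d(PK-P)|\lessapprox m^{-2/k}$.

It remains to bound $\int Kf\,d(\hat P_m-P)$. This is an average of independent centred functionals on the Hilbert space with norm $\|Lf\|_2$. Since $Kf=0$ off $\Omega$,

$$\mathbb E\sup_f\Big|\int Kf\,d(\hat P_m-P)\Big|^2\le\frac1m\int_\Omega\sup_f|Kf(x)|^2\,\varphi_d(x)\,dx .$$

Multiply $f$ by a cutoff equal to one on $B(x,1/R)$ and supported in $B(x,2/R)$. By (F2), the product has squared $H^2(\mathbb R^d)$ norm $\lessapprox1/\varphi_d(x)$. By Plancherel's theorem, the uniform law on a ball of radius $s\in[m^{-1/d},1]$ has squared $H^{-2}$ norm at most

$$C\int_{|v|\le1/s}(1+|v|^2)^{-2}\,dv+Cs^{4-d}\lessapprox m^{1-4/k}.$$

Thus $\sup_f|Kf(x)|^2\varphi_d(x)\lessapprox m^{1-4/k}$ on $\Omega$, whose volume is $\lessapprox1$. This term therefore also has mean square $\lessapprox m^{-4/k}$. Since $\|\psi\|_2=\sup_f|\int\psi\,Lf\,dP|$, the lemma follows. ∎
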